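\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\title{On MMSE Single Crossing and the Expected Capacity of Rayleigh MIMO Channels Below an SNR Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The expected capacity of a slowly fading channel is the largest average rate that the receiver can decode when the transmitter does not know the fading. We determine it exactly for i.i.d.\ Rayleigh MIMO channels, with any numbers of antennas and fading blocks, at every SNR below a positive threshold. The threshold depends on the dimensions and is not computed. The answer is the value of a concave variational problem. The converse holds at every SNR and follows from the single crossing property of the MMSE matrix. Achievability uses a Gaussian code in which one isotropic stack of layers shares its messages with many beamformed stacks. We also find the leading gain over single-layer transmission at low SNR. Finally, with at least two inputs and at least as many receive as transmit antennas, we show that degraded message sets are strictly suboptimal below the threshold.
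\end{abstract}

\section{Introduction}

In Gaussian noise, the gradient of the mutual information with respect to the channel is given by the minimum mean-square error (MMSE) matrix \cite{GSV,PV}. This I-MMSE relationship turns statements about estimation into converse theorems. An important example is the single crossing point property: the MMSE curve of an arbitrary input crosses that of a Gaussian input at most once \cite{GWSV}. Bustin, Payar\'o, Palomar and Shamai \cite{BPPS,BPPSfull} established it for each eigenvalue of the difference of the two MMSE matrices, along increasing paths of parallel channels. They used it to prove converses for degraded broadcast channels.

Here we apply the property to a problem whose receivers do not lie on any increasing path. The model is
\begin{equation}\label{eq:model}
Y_i=HX_i+N_i,\quad i=1,\dots,n,\qquad H=\operatorname{diag}(H_1,\dots,H_L).
\end{equation}
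The noise is standard complex Gaussian, and the $L$ blocks are $n_r\times n_t$ matrices with i.i.d.\ $\mathcal{CN}(0,1)$ entries. The matrix $H$ is drawn once and revealed only to the receiver. The average power per input is $P$. The case $L=1$ is the quasi-static MIMO channel, and $n_t=n_r=1$ gives parallel channels.

Following Cover \cite{Cover}, one regards each value of $H$ as a receiver that decodes some of the transmitted bits. The largest mean decoded rate is the expected capacity $C(P)$ \cite{EGL}. With a single input the receivers are degraded, and Shamai and Steiner \cite{SS} found the optimal superposition code. For MIMO channels, layered schemes and their rates are studied in \cite{SS,StS,ZK}. Two blocks with two fading levels are treated in \cite{WY,CSS}, and a channel with only two states is covered by \cite{GN}. The MIMO problem is listed as open in the survey \cite[Sec.~2.6.3]{TSS}. We know of no earlier exact result, at any positive SNR, for Rayleigh fading with several antennas at both ends.

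Two questions arise. If a code has mutual information $f(H)$ per channel use, how much can be decoded at a given $H$? And can the best function $f$ be realized by one code at all $H$ simultaneously?

Single crossing answers the first question. The decoded rate is at most $f+\log\det(I-E_f)$, where $E_f$ is the MMSE matrix of $HX$. Since $E_f$ is a gradient of $f$, the mean of this bound is a concave functional of $f$. Its supremum bounds $C(P)$ for every $P$ (Theorem~\ref{th:converse}).

Our main result, Theorem~\ref{th:main}, is that this bound equals $C(P)$ for all $0<P\le P_0$, where $P_0=P_0(n_t,n_r,L)>0$. We do not estimate $P_0$, and above $P_0$ we prove only the upper bound. The difficulty is that the optimal $f$ requires the covariance of the undecoded signal to rotate with the singular vectors of $H$, which the transmitter does not know. We obtain this behavior by sending messages both isotropically and along beams. The rates come from a decomposition of $f$ into plane waves.

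Several ingredients have precedents. The scalar tradeoff between rate and MMSE is due to Bustin and Shamai \cite{BS}, and inequality \eqref{eq:dembo} below is a form of Dembo's isoperimetric inequality \cite{Dembo}. The variational problem resembles the relaxed problem of multidimensional screening \cite{RC}, where integration along rays is also used \cite{Armstrong}. We use the Legendre transform for free boundaries \cite{KiN}, elliptic regularization \cite{KoN}, and the method of plane waves \cite{John}.

Section~\ref{sec:def} gives the definitions, and Section~\ref{sec:pre} collects four tools. Section~\ref{sec:conv} proves the converse. Section~\ref{sec:opt} solves the variational problem, and Section~\ref{sec:code} realizes the solution by a code. Section~\ref{sec:app} compares the result with single-layer and ordered-layer transmission.

\section{Definitions}\label{sec:def}

Logarithms are natural, and $\|\cdot\|$ is the Frobenius norm on matrices. Put
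\[
m=Ln_t,\qquad d=Ln_r,\qquad \nu=Ln_tn_r .
\]
We assume $m\ge2$, since $m=1$ is the classical degraded case. Let $\cV$ and $\cW$ be the spaces of block diagonal Hermitian matrices with $L$ blocks of size $n_t$ and $n_r$, respectively. We write $\Gamma=H^*H\in\cV$ and $Z=HH^*\in\cW$.

A code maps $O(n)$ independent uniform bits to a codeword with $\frac1n\sum_i\E|X_i|^2\le mP$. For each $H$ it specifies, measurably, a subset $S(H)$ of the bits and a decoder for them, with block error probability $P_e(H)$. The expected capacity $C(P)$ is the supremum of $\liminf_n\frac{\log2}{n}\E|S(H)|$ over sequences of codes with $\E P_e(H)\to0$.

For a block diagonal $d\times d$ matrix $B$, let $\partial_Bf(H)=\frac{d}{dt}f(e^{tB/2}H)|_{t=0}$. Define $E_f(H)\in\cW$ by
\[
\tr(BE_f)=\partial_Bf\qquad\text{for all }B\in\cW .
\]
If $f(H)=F(\Gamma)$, then $E_f=H\,\nabla F\,H^*$. In particular, for positive semidefinite $K\in\cV$,
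\begin{equation}\label{eq:gauss}
f=\log\det(I+HKH^*)\quad\Longrightarrow\quad I-E_f=(I+HKH^*)^{-1}.
\end{equation}

A function is \emph{invariant} if it is unchanged when $H$ is multiplied on either side by a block diagonal unitary matrix. Put $f_0=\log\det(I+P\Gamma)$. Let $\mathcal F_P$ be the set of locally Lipschitz invariant functions with $0\le f\le f_0$ and $0\preceq E_f\prec I$ almost everywhere. The variational problem is
\begin{equation}\label{eq:var}
\overline C(P)=\sup_{f\in\mathcal F_P}\cJ(f),\qquad
\cJ(f)=\E\big[f(H)+\log\det(I-E_f(H))\big].
\end{equation}
It is concave. More precisely, for $0\preceq E,E'\prec I$,
\begin{equation}\label{eq:strong}
\log\det(I-E)\le\log\det(I-E')-\tr\big((I-E')^{-1}(E-E')\big)-\tfrac12\|E-E'\|^2 .
\end{equation}

Fix an orthonormal basis $e_1,\dots,e_p$ of $\cW$ with $e_p=I/\sqrt d$, and abbreviate $\partial_\alpha=\partial_{e_\alpha}$. For a locally Lipschitz field $\Lambda(H)\in\cW$, put
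\[
\dv\Lambda=\sum_\alpha\partial_\alpha\tr(e_\alpha\Lambda)+n_t\tr\Lambda-\tr(\Lambda Z).
\]
If $\Lambda$ and $\dv\Lambda$ grow at most polynomially, Gaussian integration by parts gives
\begin{equation}\label{eq:ibp}
\E\tr(\Lambda E_f)=-\E[f\dv\Lambda],\qquad f\in\mathcal F_P .
\end{equation}

Write $H=\sqrt s\,\xi$, where $s=\tr\Gamma$ and $\xi$ lies on the unit sphere $\mathbb S$ of channel matrices. The two are independent, $\xi$ is uniform, and $s$ has density $\rho(s)=s^{\nu-1}e^{-s}/(\nu-1)!$. Let $\bar\rho(s)=\int_s^\infty\rho$. The ratio
\[
\frac{\bar\rho(s)}{s\rho(s)}=\int_1^\infty y^{\nu-1}e^{-s(y-1)}\,dy
\]
has negative derivative and equals $1$ at a unique point $s_*\ge1$. The function
\[
h(s)=\bar\rho(s)-s\rho(s),\qquad h'(s)=-(\nu+1-s)\rho(s),
\]
therefore changes sign only at $s_*$, with $h'(s_*)<0$. We set
\[
b=\nu+1-s_*>0,\qquad c=\frac1{2b},\qquad a=c+\frac12,\qquad \kappa(\xi)=s_*^2\tr\big((\xi\xi^*)^2\big).
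\]

Implied constants depend only on $n_t,n_r,L$ and on the number of derivatives considered.

\section{Preliminaries}\label{sec:pre}

We first state single crossing in the form that we need. Fix $H$, a code, and a function $U$ of its bits. Take the MMSE matrix of $HX_i$ given $U$ and $(\sqrt t\,HX_j+N_j)_{j\le n}$, average it over $i$, and call the block diagonal part of the result $M(t)\in\cW$.

\begin{lemma}\label{lem:cross}
We have $M(1)\preceq M(0)(I+M(0))^{-1}$ and
\begin{align}
M(t)&\succeq M(1)\big(I-(1-t)M(1)\big)^{-1},\qquad 0\le t\le1,\label{eq:cross}\\
\tfrac1nI(X^n;Y^n|U)&=\int_0^1\tr M(t)\,dt\ \ge\ -\log\det(I-M(1)).\label{eq:dembo}
\end{align}
\end{lemma}
\begin{proof}
Write the whole codeword as a real vector, scaled so that the noise is standard. Let $\mathsf C$ be its posterior covariance and $\mathsf M=\E\mathsf C$. As in \cite[Lemma~3]{BPPS}, the derivative formula of \cite{PP} and Jensen's inequality give $\mathsf M'=-\E\mathsf C^2\preceq-\mathsf M^2$.

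The matrix $M$ is obtained from $\mathsf M$ by taking diagonal blocks and averaging over time and over conjugation by $\sqrt{-1}$. The square is operator convex, so $M'\preceq-M^2$. The kernel of $M(t)$ does not depend on $t$, because given $U$ the posterior and the prior have the same support. On the range, $(M^{-1})'\succeq I$. Integration over $[0,1]$ gives the first claim, and integration over $[t,1]$ gives \eqref{eq:cross}. The equality in \eqref{eq:dembo} is the I-MMSE relationship, and the inequality follows by integrating the trace of \eqref{eq:cross}.
\end{proof}

The second tool is a joint decoding argument of the kind used in \cite{Han}. Consider finitely many messages with given rates and finitely many \emph{layers}. Each layer has a positive semidefinite covariance in $\cV$ and reads a subset of the messages. The covariances sum to $PI$. For a set $\cT$ of messages, let $r(\cT)$ be its total rate. Let $K(\cT)$ be the total covariance of the layers that read some message outside $\cT$. Put
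\[
\Psi_H(\cT)=r(\cT)+\log\det\big(I+HK(\cT)H^*\big),
\]
and let $\cT(H)$ be a minimizer that is minimal under inclusion, chosen measurably.

\begin{lemma}\label{lem:decode}
For every measurable $t(H)\in(0,1]$, we have $C(P)\ge\E\,r\big(\cT(t(H)H)\big)$.
\end{lemma}
\begin{proof}
For each layer and each value of the messages that it reads, draw an independent i.i.d.\ Gaussian codeword. Transmit the sum over the layers. The receiver can simulate the channel $t(H)H$ by scaling and adding noise, so it suffices to decode $\cT=\cT(H)$ at $H$.

Treat the layers counted in $K(\cT)$ as Gaussian noise. For every $\cT'\subsetneq\cT$, minimality gives
\[
r(\cT\setminus\cT')<\log\det(I+HK(\cT')H^*)-\log\det(I+HK(\cT)H^*).
\]
Consider a competitor that is correct exactly on $\cT'$. It has independent codewords in all layers determined by $\cT$ but not by $\cT'$. The right side above is the mutual information of these layers with the output, given the layers determined by $\cT'$. Threshold decoding on the corresponding information densities and the union bound give vanishing error probability. Bounded convergence handles the average over $H$.

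For the power constraint, multiply all covariances by $1-\epsilon$. The strict inequalities survive outside a set of $H$ whose probability tends to $0$ with $\epsilon$. On that set decode nothing. By Markov's inequality, the random codebook meets the power constraint with probability at least $\epsilon$. Hence some such codebooks have vanishing average error.
\end{proof}

The third tool converts smoothness in $H$ into smoothness in $\Gamma$. Let a compact Lie group act orthogonally on a Euclidean space, and let the components of a map $\pi$ generate the invariant polynomials. Schwarz \cite{Schwarz} proved that $F\mapsto F\circ\pi$ maps smooth functions onto smooth invariant functions. Mather \cite{Mather} proved that this map has a continuous linear right inverse. For left multiplication by block unitaries we may take $\pi(H)=H^*H$. Continuity of the inverse and mollification give the following.

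\begin{lemma}\label{lem:mather}
Given $r$ and a ball in $\cV$, there are $r'$ and a bounded linear map from compactly supported invariant $C^{r'}$ functions $f$ to $C^r$ functions $F$ on the ball, such that $F(H^*H)=f(H)$ whenever $H^*H$ is in the ball.
\end{lemma}

The last tool is a linear estimate on $\mathbb M=[0,1]\times\mathbb S$, with coordinates $(\theta,\xi)$. We regard functions on $\mathbb S$ as functions of $H$ that are constant on rays. Each $\partial_B$ is then a smooth vector field on $\mathbb S$, and $\partial_p$ acts as zero. Define
\[
D_0=\frac{\partial}{\partial\theta},\qquad D_\alpha=P\partial_\alpha\quad(1\le\alpha<p),\qquad D_{p-1+\beta}=P\partial_{\sqrt{-1}\,e_\beta}\quad(1\le\beta\le p).
\]
With $z_\alpha=s_*\tr(e_\alpha\xi\xi^*)$, let
\[
\cL=bD_0^2-2\sum_{1\le\alpha<p}z_\alpha D_\alpha D_0+\frac\kappa b\sum_{1\le\alpha<p}D_\alpha^2+\sum_{j\ge p}D_j^2 .
\]
This operator commutes with left and right block unitaries. Its last sum vanishes on invariant functions. Let $Jv$ be the list of all $D_iv$ and $D_iD_jv$, and let $\mathsf H^k$ be the $L^2$ Sobolev space on $\mathbb M$. Let $\mathsf X^k$ be the Hilbert space of invariant $v$ that vanish at $\theta=0,1$ and have finite norm $\|(v,Jv)\|_{\mathsf H^k}$.

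\begin{lemma}\label{lem:linear}
For each $k\ge1$ and all sufficiently small $P$, the operator $\cL$ maps $\mathsf X^k$ onto the invariant functions in $\mathsf H^k$. It has a linear right inverse whose norm is bounded independently of $P$.
\end{lemma}
\begin{proof}
Choose finitely many smooth vector fields $V_l$ that span the tangent spaces of $\mathbb S$. For $0<\epsilon\le P$, append the fields $\epsilon V_l$ to the list of the $D_j$, and add their squares to $\cL$. The result $\cL_\epsilon=\sum a^{ij}D_iD_j$ is elliptic with no zeroth order term. Its Dirichlet problem therefore has a smooth solution $v$ for every smooth right side. We bound $v$ uniformly in $P$ and $\epsilon$.

The symmetric matrix $(a^{ij})$ is a smooth function of $\xi$ alone. It is positive definite because $\sum_{\alpha<p}z_\alpha^2=\kappa-s_*^2/d<\kappa$. The field $D_0$ commutes with all others. For $i,j\ge1$, the field $D_i/P$ is bounded with all its derivatives, and $[D_i,D_j]=P\sum_lc_{ij}^lD_l$ with similarly bounded coefficients. Indeed, the original fields span a Lie algebra, and a commutator involving $\epsilon V_l$ can be expanded in the fields $\epsilon V_{l'}$.

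Let $|v|_2$ be the $L^2$ norm of the list $(D_iD_jv)$. By Poincar\'e's inequality in $\theta$, it controls the $L^2$ norms of $v$ and of all $D_iv$. For $l\ge1$, the function $D_lv$ vanishes on the boundary. Two integrations by parts give
\[
\int(\cL_\epsilon v)\,D_l^2v=\int\sum_{i,j}a^{ij}(D_iD_lv)(D_jD_lv)+O(P)\,|v|_2^2 .
\]
This controls all second derivatives except $D_0^2v$, which can be read from the equation. Hence, for small $P$,
\begin{equation}\label{eq:L2}
|v|_2\le C\|\cL_\epsilon v\|_{L^2}.
\end{equation}

Let $V^\beta$ be a product of at most $r$ of the fields $V_l$. The commutator $[V^\beta,D_iD_j]$ is $P$ times a combination, with bounded coefficients, of operators $D_lV^{\beta'}$ and $V^{\beta'}$ with $|\beta'|\le r$. Apply \eqref{eq:L2} to $V^\beta v$ and put $\mathsf n_r=\sum_{|\beta|\le r}|V^\beta v|_2$. We obtain
\[
\mathsf n_r\le C\big(\|\cL_\epsilon v\|_{\mathsf H^r}+\mathsf n_{r-1}+P\mathsf n_r\big).
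\]
For small $P$, induction bounds all derivatives of $Jv$ along $\mathbb S$ of order at most $k$.

We then induct on the number of $\theta$-derivatives. For $l\ge1$, the identity $D_0(D_lD_iv)=D_l(D_0D_iv)$ trades a $\theta$-derivative for a derivative along $\mathbb S$. The component $D_0^2v$ is again read from the equation, and $D_0D_iv$ is itself in the list $Jv$. Thus $\|(v,Jv)\|_{\mathsf H^k}\le C\|\cL_\epsilon v\|_{\mathsf H^k}$.

Take a weak limit as $\epsilon\to0$, approximate a general right side by smooth ones, and average over the unitaries. This gives a solution in $\mathsf X^k$ with a uniform bound. The solution of least norm depends linearly on the right side.
\end{proof}

\section{Single Crossing and the Decodable Rate}\label{sec:conv}

\begin{theorem}\label{th:converse}
For the channel \eqref{eq:model} and every $P>0$, we have $C(P)\le\overline C(P)$.
\end{theorem}
\begin{proof}
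Given a code, put $f_n(H)=\frac1nI(X^n;Y^n)$. By the I-MMSE relationship \cite{PV}, $E_{f_n}$ is the matrix $M(1)$ of Lemma~\ref{lem:cross} for constant $U$. Since $\tr M(0)\le mPs$, that lemma gives $(I-E_{f_n})^{-1}\preceq(1+mPs)I$.

Now fix $H$ and let $U$ be the bits in $S(H)$. Let $M(t)$ refer to this $U$, so that $M(1)\preceq E_{f_n}$. We claim that
\begin{equation}\label{eq:clip}
\tr\big(E_{f_n}-M(1)\big)\le8d\,P_e(H)+o(1),
\end{equation}
uniformly in $H$. Given $Y^n$, estimating the signal is equivalent to estimating $N^n$. Substitute the decoded value of $U$ into $\E[N^n|Y^n,U]$, and project onto the ball of radius $\sqrt{2dn}$. If $N^n$ is in the ball and decoding succeeds, the error is no larger than with $U$ known. If $N^n$ is in the ball and decoding fails, the squared error is at most $8dn$. Otherwise it is at most $4|N^n|^2$, which contributes $o(n)$. This proves \eqref{eq:clip}.

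Fano's inequality, \eqref{eq:dembo} and \eqref{eq:strong} give, with $\delta=O(P_e(H)+1/n)$,
\begin{align*}
\tfrac{\log2}{n}|S(H)|&\le f_n-\tfrac1nI(X^n;Y^n|U)+\delta\\
&\le f_n+\log\det(I-M(1))+\delta\\
&\le f_n+\log\det(I-E_{f_n})+(1+mPs)\tr\big(E_{f_n}-M(1)\big)+\delta .
\end{align*}
By \eqref{eq:clip} and the Cauchy--Schwarz inequality, the expected rate is at most $\cJ(f_n)+o(1)$.

The function $f_n$ is unchanged by left block unitaries. Let $\bar f_n$ be its average over right block unitaries and permutations of the blocks. Gaussian inputs maximize mutual information and $\log\det$ is concave, so $\bar f_n\le f_0$. Thus $\bar f_n\in\mathcal F_P$. The law of $H$ has the same symmetries, and \eqref{eq:strong} yields
\begin{equation}\label{eq:jensen}
\cJ(f_n)\le\cJ(\bar f_n)-\tfrac12\E\|E_{f_n}-E_{\bar f_n}\|^2\le\overline C(P).
\end{equation}
\end{proof}

\section{The Optimal Mutual Information Function}\label{sec:opt}

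A good single-layer code of rate $R$ has mutual information $\min(f_0,R)$. The maximizer of \eqref{eq:var} rounds this corner. From now on $P$ is small.

Let $|\tau|\le\tau_0=as_*^2+1$ and $R=P(s_*+P\tau)$. Let $v$ be an invariant function on $\mathbb M$ that vanishes at $\theta=0,1$ and is $O(P)$ in $C^3$. For $|s-s_*|\le\frac14$, define
\begin{equation}\label{eq:g}
g(\theta,H)=\theta f_0(H)+(1-\theta)R-P^2\big[c\,\theta(1-\theta)\tr\Gamma^2+v(\theta,\xi)\big],
\qquad f_*(H)=\min_{0\le\theta\le1}g(\theta,H).
\end{equation}
Subscripts that name variables denote derivatives. We have $g_{\theta\theta}=P^2(2c\tr\Gamma^2-v_{\theta\theta})>0$. On each ray, the equation $g_\theta=0$ has a unique solution
\begin{equation}\label{eq:sigma}
s=\sigma(\theta,\xi)=s_*+P\Big(\tau+\big[\tfrac12+c(1-2\theta)\big]\kappa(\xi)\Big)+O(P^2).
\end{equation}
The remainder is $O(P^2)$ in $C^1$, so $\sigma$ is strictly decreasing in $\theta$.

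We call $\sigma(1,\xi)<s<\sigma(0,\xi)$ the \emph{transition region}. Below it $f_*=f_0$, and above it $f_*=R$. We extend $f_*$ to all $H$ by these two formulas. The minimizer $\theta(H)$ is Lipschitz and $f_*$ is $C^1$. Its gradient $E_*=E_{f_*}$ equals $E_g$ evaluated at $\theta(H)$.

\begin{lemma}\label{lem:free}
For each $r\ge3$ and all sufficiently small $P$, we can choose $\tau$ and $v$, with $\|v\|_{C^r}=O(P)$, so that
\begin{align}
1+\dv(I-E_*)^{-1}&=0\quad\text{in the transition region},\label{eq:EL}\\
\E\,h(\sigma(0,\xi))&=0.\label{eq:balance}
\end{align}
\end{lemma}
\begin{proof}
Put $\Lambda=(I-E_g)^{-1}$. In the transition region,
\[
\partial_\beta\partial_\alpha f_*=\partial_\beta\partial_\alpha g-\frac{(\partial_\alpha g_\theta)(\partial_\beta g_\theta)}{g_{\theta\theta}}.
\]
After multiplication by $g_{\theta\theta}/P^2$, equation \eqref{eq:EL} becomes $\Phi=0$, where
\[
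\Phi=\frac{g_{\theta\theta}}{P^2}\Big[1+n_t\tr\Lambda-\tr(\Lambda Z)+\sum_{\alpha,\beta}\tr(e_\beta\Lambda e_\alpha\Lambda)\,\partial_\beta\partial_\alpha g\Big]-\frac{\tr\big((E_{g_\theta}\Lambda)^2\big)}{P^2}
\]
is evaluated at $H=\sqrt{\sigma(\theta,\xi)}\,\xi$. Here
\[
\frac{E_g}{P}=\theta Z(I+PZ)^{-1}-2cP\theta(1-\theta)Z^2-\sum_{1\le\alpha<p}e_\alpha D_\alpha v .
\]
The contribution of $v$ to $\partial_\beta\partial_\alpha g$ is $-D_\beta D_\alpha v$ if $\alpha,\beta<p$, and zero otherwise. By the implicit function theorem applied to $g_\theta/P$, the value $\sigma$ is a smooth function of $(P,\tau,\theta,\xi,D_0v)$ that equals $s_*$ at $P=0$.

It follows that $\Phi$ is a smooth function of $(P,\tau,\theta,\xi,Jv)$ near $P=0$, $Jv=0$, if we treat $Jv$ as an independent variable. At $P=0$ it equals
\[
(2c\kappa-D_0^2v)\Big(b-\sum_{1\le\alpha<p}D_\alpha^2v\Big)-z_p^2-\sum_{1\le\alpha<p}(z_\alpha-D_\alpha D_0v)^2 .
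\]
The constant term vanishes because $2cb=1$. On invariant functions the linear term is $-\cL v$. Hence $\Phi=-\cL v+\mathcal N(v)$, where $\mathcal N(v)$ is a quadratic form in $Jv$ plus $P$ times a smooth function of $(P,\tau,\theta,\xi,Jv)$. The expression for $\Phi$ does not depend on the basis of $\cW$, so $\mathcal N$ preserves invariance.

Take $k>r+\nu$. Since $\dim\mathbb M=2\nu$, the space $\mathsf H^k$ is an algebra that embeds in $C^r$. Composition with a smooth function is Lipschitz on its small balls \cite[Ch.~13]{Taylor}. On the ball of radius $C_1P$ in $\mathsf X^k$, the map $\mathcal N$ is therefore bounded by $C(P+C_1^2P^2)$ and has Lipschitz constant at most $C(1+C_1)P$.

Compose $\mathcal N$ with the right inverse of Lemma~\ref{lem:linear}. For $C_1$ large and then $P$ small, this is a contraction of the ball. Its fixed point solves \eqref{eq:EL} and depends continuously on $\tau$.

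By \eqref{eq:sigma}, $\sigma(0,\cdot)>s_*$ when $\tau=\tau_0$, and $\sigma(0,\cdot)<s_*$ when $\tau=-\tau_0$. The intermediate value theorem gives \eqref{eq:balance}.
\end{proof}

We fix this solution. The rest of the paper uses only a number of derivatives that depends on the dimensions. We take $r$ large enough at the outset, and say that a bound holds \emph{smoothly} if it holds with as many derivatives as are needed later.

Multiply $v$ by a smooth cutoff in $s$ that equals $1$ for $|s-s_*|\le\frac14$ and vanishes for $|s-s_*|\ge\frac12$. Apply Lemma~\ref{lem:mather} for each $\theta$. This extends $g$ to a function $g(\theta,\Gamma)$ on a large fixed ball of $\cV$. It is still given by \eqref{eq:g}, with $v$ replaced by a function of $(\theta,\Gamma)$ that is smoothly $O(P)$. By linearity, this function vanishes at $\theta=0,1$. Since $g_\theta=P(s-s_*+O(P))$, the identity $f_*=\min_\theta g$ holds for all $s\le s_*+2$. For these channels,
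\begin{equation}\label{eq:G}
G:=\nabla_\Gamma g=\theta P(I+P\Gamma)^{-1}-P^2\theta(1-\theta)\big(2c\Gamma+O(P)\big)\succeq0 .
\end{equation}
Thus $E_*=HGH^*$ satisfies $0\preceq E_*\prec I$, and $f_*$ increases along rays. The choice $\theta=1$ shows that $f_*\le f_0$. Hence $f_*\in\mathcal F_P$.

\begin{lemma}\label{lem:opt}
For sufficiently small $P$ and every $f\in\mathcal F_P$,
\[
\cJ(f)\le\cJ(f_*)-\tfrac12\E\|E_f-E_*\|^2 .
\]
In particular, $f_*$ is the unique maximizer in \eqref{eq:var}.
\end{lemma}
\begin{proof}
Put $\beta(\xi)=h(\sigma(0,\xi))$. It is $O(P)$ and has mean zero. Let $\Omega$ be the shell $s_*+1<s<s_*+2$. Let $\chi(s)$ be continuous, equal to $1$ below $\Omega$, linear on $\Omega$, and $0$ above it. Define
\[
\Lambda=\begin{cases}(I-E_*)^{-1},&s\le\sigma(0,\xi),\\ \mu I,&s\ge\sigma(0,\xi),\end{cases}
\qquad\text{where}\quad\mu=\frac{\bar\rho(s)-\beta(\xi)\chi(s)}{s\rho(s)} .
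\]
Both formulas give $I$ at $s=\sigma(0,\xi)$, so $\Lambda$ is locally Lipschitz.

Below the transition region, $\Lambda=I+PZ$ and $1+\dv\Lambda=\nu+1-s+O(P)>0$. Inside it, $1+\dv\Lambda=0$. Above it, $\dv(\mu I)=(s\rho\mu)_s/\rho$, so $1+\dv\Lambda=(\beta/\rho)\mathbf 1_\Omega$.

We also have $\mu\le1$ for $s\ge\sigma(0,\xi)$. In a fixed neighborhood of $s_*$, this holds because $h$ decreases. Beyond that neighborhood, $\mu=\bar\rho/(s\rho)+O(P)\le1-\delta_0$ for a constant $\delta_0>0$. In particular, the last bound holds for $s>s_*+1$.

Apply \eqref{eq:strong} and \eqref{eq:ibp}, recalling that $E_*=0$ above the transition region and $f\le f_0=f_*$ below it:
\begin{align}
\cJ(f)-\cJ(f_*)+\tfrac12\E\|E_f-E_*\|^2
&\le\E\big[(f-f_*)(1+\dv\Lambda)\big]-\E\big[(1-\mu)\tr E_f;\,s>\sigma(0,\xi)\big]\nonumber\\
&\le\E\big[(f-R)\beta/\rho;\,\Omega\big]-\delta_0\,\E[\tr E_f;\,s>s_*+1].\label{eq:cert}
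\end{align}
Since $\E\beta=0$, we may replace $R$ in the first term by any constant. That term is therefore at most
\[
CP\,\E\big[|f(H)-f(H')|;\ H,H'\in\Omega\big],
\]
where $H'$ is an independent copy of $H$.

Let $W=\Gamma$ if $n_t\le n_r$, and $W=Z$ otherwise. On positive definite block diagonal matrices, $W$ has the Wishart density $\varrho(W)\propto(\det W)^{|n_t-n_r|}e^{-\tr W}$. By invariance $f=F(W)$, with $\nabla F\succeq0$ and $\tr(W\nabla F)=\tr E_f$. Put $l=s_*+2$. On $\Omega$ we have $W,W'\preceq lI$, so monotonicity gives
\[
|F(W)-F(W')|\le[F(W+lI)-F(W)]+[F(W'+lI)-F(W')].
\]
For $0\le t\le l$ we have $\varrho(W-tI)\le e^{ml}\varrho(W)\mathbf 1\{t<\lambda_{\min}(W)\}$. Hence
\begin{align*}
\E[F(W+lI)-F(W);\,\Omega]&=\int_0^l\E[\tr\nabla F(W+tI);\,\Omega]\,dt\\
&\le e^{ml}\,\E[\lambda_{\min}(W)\tr\nabla F(W);\,s>s_*+1]\\
&\le e^{ml}\,\E[\tr E_f;\,s>s_*+1].
\end{align*}
So \eqref{eq:cert} is nonpositive for small $P$. Uniqueness follows because $E_f$ and $f(0)=0$ determine $f$.
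\end{proof}

\section{Connecting to a Code}\label{sec:code}

We now express $f_*$ as the kind of minimum that appears in Lemma~\ref{lem:decode}. Below, $\Xi$ ranges over the matrices in $\cW$ with $0\prec\Xi\preceq I$. Put $\Delta(\Xi)=\tr\Xi-\log\det\Xi-d$. For positive semidefinite $K\in\cV$,
\begin{equation}\label{eq:legendre}
\log\det(I+HKH^*)=\min_\Xi\big[\tr(KH^*\Xi H)+\Delta(\Xi)\big].
\end{equation}

The traceless matrices in $\cV$ form a space of dimension $\ell=Ln_t^2-1\ge1$. Let $d\omega$ be the uniform probability measure on its unit sphere. The beams will have covariances proportional to $Q_\omega=I+\omega$, and $0\preceq Q_\omega\preceq2I$. Put $\zeta_0=2(s_*+2)$ and $\eta=s_*/(2\zeta_0)$.

\begin{lemma}\label{lem:ridge}
For sufficiently small $P$ there are functions $\phi^\omega(\theta,\zeta)$ on $[0,1]\times[0,\zeta_0]$, continuous in $(\omega,\theta,\zeta)$ and $C^2$ in $(\theta,\zeta)$, with
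\begin{equation}\label{eq:phi}
\phi^\omega(0,\zeta)=R,\quad \phi^\omega(1,\zeta)=\eta P\zeta,\quad
\phi^\omega_\theta\le0,\quad \phi^\omega_{\theta\zeta}\ge0,\quad \phi^\omega_{\zeta\zeta}\le0,
\end{equation}
such that, for $s\le s_*+2$ and with $A=H^*\Xi H$,
\begin{equation}\label{eq:rep}
f_*(H)=\min_{\theta,\Xi}\Big[(1-\eta)P\theta\tr A+\int\phi^\omega\big(\theta,\tr(Q_\omega A)\big)\,d\omega+\Delta(\Xi)\Big].
\end{equation}
\end{lemma}
\begin{proof}
\emph{Step 1: change of variable.} The map $\Gamma\mapsto A=\Gamma-\Gamma G\Gamma$ is smoothly $O(P)$-close to the identity. On a slightly smaller ball it has an inverse $\Gamma=A+\theta PA^2+O(P^2)$. Define
\[
u(\theta,A)=g(\theta,\Gamma)+\tr(\Gamma G)+\log\det(I-\Gamma G).
\]
Direct substitution gives $u(0,A)=R$ and $u(1,A)=P\tr A$. Taylor expansion gives, smoothly,
\begin{equation}\label{eq:u}
u(\theta,A)=(1-\theta)R+P\theta\tr A-aP^2\theta(1-\theta)\tr A^2+O(P^3).
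\end{equation}
Put $K=G(I-\Gamma G)^{-1}$. At fixed $\theta$, both $du$ and $\tr(K\,dA)$ equal $\tr(G\,d\Gamma)-\tr(\Gamma K\,d(\Gamma G))$. Hence $\nabla_Au=K$.

Fix $H$ with $s\le s_*+2$. The function $\Xi\mapsto u(\theta,H^*\Xi H)+\Delta(\Xi)$ is convex, because the Hessian of $\Delta$ is at least the identity and that of $u$ is $O(P^2)$. The point $\Xi=I-HGH^*$ is admissible by \eqref{eq:G}. There the gradient is $HKH^*+I-\Xi^{-1}=0$, and the value is $g(\theta,\Gamma)$. Therefore
\begin{equation}\label{eq:fu}
f_*(H)=\min_\Xi\Big[\min_\theta u(\theta,H^*\Xi H)+\Delta(\Xi)\Big].
\end{equation}

\emph{Step 2: replacing $u$ without changing its minimum.} Write $A=(y/m)I+x$ with $x$ traceless. Then $\tr(Q_\omega A)=y+\omega\cdot x$. In \eqref{eq:fu} only $0\le y\le s_*+2$ and $\|x\|\le s_*+2$ occur. We work on the larger set where $\|x\|\le s_*+3$.

By \eqref{eq:u}, $u_{\theta y}>0$, and $u_\theta$ vanishes exactly on a graph $y=T(\theta,x)$, where $T=s_*+O(P)$ smoothly. On the graph $u_{\theta\theta}>0$, so $T$ strictly decreases in $\theta$.

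The polynomial $q(\zeta)=\ell(\zeta-s_*)^2+(2s_*\zeta-s_*^2)/m$ satisfies
\[
\int q(y+\omega\cdot x)\,d\omega=\tr A^2+(\ell-1/m)(y-s_*)^2 .
\]
Define $w$ by
\begin{equation}\label{eq:w}
u=(1-\theta)R+P\theta y-P^2\Big[a\theta(1-\theta)\int q(y+\omega\cdot x)\,d\omega+w\Big].
\end{equation}
By \eqref{eq:u}, the restrictions of $w$ and $w_y$ to the graph are smoothly $O(P)$ as functions of $(\theta,x)$. They vanish at $\theta=0,1$. Multiply these two functions and $T-s_*$ by a cutoff in $x$ that equals $1$ for $\|x\|\le s_*+2$ and is supported in $\|x\|<s_*+3$.

For each $\theta$, let $\tilde w$ solve the wave equation
\[
\tilde w_{yy}=\sum_{i=1}^\ell\tilde w_{x_ix_i}
\]
with these Cauchy data on the graph. The graph has slope $O(P)$, so it is spacelike. The substitution $y'=y-T(\theta,x)$ turns this into a uniformly hyperbolic problem with data on $y'=0$ and smoothly bounded coefficients. Apply the standard energy estimates \cite[Sec.~6.3]{Hormander} to this problem and to its derivatives in $x$ and $\theta$. They show that $\tilde w$ is smoothly $O(P)$ for bounded $y$. By finite propagation speed, its support in $x$ is bounded. It vanishes at $\theta=0,1$.

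Let $\tilde u$ be \eqref{eq:w} with $\tilde w$ in place of $w$, and restrict to $\|x\|\le s_*+2$. The difference $\tilde u-u$ and its $y$-derivative vanish on the graph. By the chain rule, so does its $\theta$-derivative. Since also $\tilde u_{\theta y}=P+O(P^2)>0$, both $u_\theta$ and $\tilde u_\theta$ have the sign of $y-T(\theta,x)$.

The two functions are therefore minimized at the same $\theta$. This point is $0$, or $1$, or lies on the graph, and in each case their values agree. So we may replace $u$ by $\tilde u$ in \eqref{eq:fu}.

\emph{Step 3: plane waves.} Let $\hat w_0(\theta,k)$ and $\hat w_1(\theta,k)$ be the Fourier transforms in $x$ of $\tilde w$ and $\tilde w_y$ at $y=0$. With $\mathrm i=\sqrt{-1}$,
\[
\tilde w=\operatorname{Re}\int_{\mathbb R^\ell}\Big[\hat w_0\,e^{\mathrm i(k\cdot x+|k|y)}+\hat w_1\,\frac{e^{\mathrm i(k\cdot x+|k|y)}-1}{\mathrm i|k|}\Big]\frac{dk}{(2\pi)^\ell}.
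\]
Indeed, the right side solves the wave equation. It has the correct data at $y=0$ because those data are real.

In polar coordinates $k=|k|\omega$, this reads $\tilde w=\int w^\omega(\theta,y+\omega\cdot x)\,d\omega$. The transforms and their first three $\theta$-derivatives are $O(P(1+|k|)^{-\ell-4})$. Hence $w^\omega$ is continuous in $\omega$ and uniformly $O(P)$ in $C^3([0,1]\times[0,\zeta_0])$. It vanishes at $\theta=0,1$, so $w^\omega_{\zeta\zeta}=O(P\theta(1-\theta))$. Set
\[
\phi^\omega=(1-\theta)R+\eta P\theta\zeta-P^2\big[a\theta(1-\theta)q(\zeta)+w^\omega(\theta,\zeta)\big].
\]
Then \eqref{eq:rep} holds, and \eqref{eq:phi} follows from
\[
\phi^\omega_\theta\le-\tfrac12s_*P+O(P^2),\qquad
\phi^\omega_{\theta\zeta}=\eta P+O(P^2),\qquad
\phi^\omega_{\zeta\zeta}=-P^2\theta(1-\theta)\big(2a\ell+O(P)\big).
\]
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{th:main}
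For the i.i.d.\ Rayleigh channel \eqref{eq:model} with any $n_t,n_r,L$ such that $Ln_t\ge2$, there is $P_0>0$ such that
\[
C(P)=\max_{f\in\mathcal F_P}\E\big[f(H)+\log\det(I-E_f(H))\big]\qquad\text{for all }0<P\le P_0 .
\]
The maximizer is unique and equals $f_*$.
\end{theorem}
\begin{proof}
By Theorem~\ref{th:converse} and Lemma~\ref{lem:opt}, it remains to achieve $\cJ(f_*)$.

\emph{Rates.} For $z\in[0,1]$, put
\[
\psi^\omega(\theta,z)=\max_{0\le\zeta\le\zeta_0}\big[\phi^\omega(\theta,\zeta)-\eta Pz\zeta\big].
\]
By \eqref{eq:phi}, $\phi^\omega$ is concave in $\zeta$ with slope in $[0,\eta P]$. Hence
\begin{equation}\label{eq:dual}
\phi^\omega(\theta,\zeta)=\min_{0\le z\le1}\big[\psi^\omega(\theta,z)+\eta Pz\zeta\big].
\end{equation}
The function $\psi^\omega$ is nonincreasing in both variables, with $\psi^\omega(0,z)=R$ and $\psi^\omega(1,1)=0$. For $\theta<\theta'$ and $z<z'$ it satisfies
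\[
\psi^\omega(\theta,z)+\psi^\omega(\theta',z')\le\psi^\omega(\theta',z)+\psi^\omega(\theta,z').
\]
This is the usual lattice argument \cite{Topkis}. Take maximizers for the two terms on the left. Use the larger at $(\theta',z)$ and the smaller at $(\theta,z')$, and recall that $\phi^\omega_{\theta\zeta}\ge0$.

It follows that $R-\psi^\omega$ is the distribution function of a measure of mass $R$ on the unit square. So for every integer $J$ there are numbers $r^\omega_{ij}\ge0$, $0\le i,j\le J$, with
\begin{equation}\label{eq:rates}
\psi^\omega(i/J,j/J)=\sum_{i'>i\ \text{or}\ j'>j}r^\omega_{i'j'} .
\end{equation}

\emph{Layers.} Choose finitely supported probability measures $\pi=\pi^{(J)}$ that are symmetric under $\omega\mapsto-\omega$ and converge weakly to $d\omega$. Message $(\omega,i,j)$ has rate $\pi_\omega r^\omega_{ij}$. For each $l=1,\dots,J$ there are two kinds of layers:
\begin{itemize}
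\item an isotropic layer with covariance $(1-\eta)PI/J$, which reads all messages with $i\ge l$;
\item for each $\omega$, a beamformed layer with covariance $\pi_\omega\eta PQ_\omega/J$, which reads all messages $(\omega,i,j)$ with $j\ge l$.
\end{itemize}
The covariances sum to $PI$.

For any set $\cT$, the layers counted in $K(\cT)$ are the isotropic layers with $l\le i$ and the beamformed layers with $l\le j_\omega$, for some $i$ and $(j_\omega)$. The set $\cT$ then contains every message $(\omega,i',j')$ with $i'>i$ or $j'>j_\omega$. Conversely, these messages determine all the other layers. By \eqref{eq:rates} and \eqref{eq:legendre}, with $A=H^*\Xi H$,
\[
\min_\cT\Psi_H(\cT)=\min_{i,\Xi}\Big[(1-\eta)P\tfrac iJ\tr A+\sum_\omega\pi_\omega\min_j\Big(\psi^\omega\big(\tfrac iJ,\tfrac jJ\big)+\eta P\tfrac jJ\tr(Q_\omega A)\Big)+\Delta(\Xi)\Big].
\]
By \eqref{eq:dual}, \eqref{eq:rep} and uniform continuity, this tends to $f_*(H)$ as $J\to\infty$, whenever $s\le s_*+2$.

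\emph{Decoded rate.} Fix $H$ with $s<s_*+2$. Let $(r,K)$ be any limit point of the bounded sequence $(r(\cT(H)),K(\cT(H)))$ as $J\to\infty$. Using the set $\cT(H)$ at a nearby channel $H'$, we obtain
\[
f_*(H')\le r+\log\det(I+H'KH'^*),
\]
with equality at $H'=H$. The gradients at $H$ therefore agree. By \eqref{eq:gauss},
\[
r=f_*(H)+\log\det(I-E_*(H)),
\]
so $r(\cT(H))$ converges to this value.

For $s\ge s_*+1$, the right side equals $R$. In Lemma~\ref{lem:decode}, choose $t(H)$ to scale such channels down to $s=s_*+1$, and put $t(H)=1$ elsewhere. Bounded convergence gives $C(P)\ge\cJ(f_*)$.
\end{proof}

\section{Application: Single Layers and Ordered Layers}\label{sec:app}

Let $C_1(P)=\max_{R'}R'\Pr(f_0\ge R')$ be the best throughput of a single isotropic Gaussian layer. The first corollary shows that at low SNR the gain available from any other code is of third order, and gives its coefficient.

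\begin{corollary}
As $P\to0$,
\[
C(P)=C_1(P)+\frac{\rho(s_*)\,\E\kappa^2}{24\,b}\,P^3+O(P^4).
\]
\end{corollary}
\begin{proof}
Let $f_R=\min(f_0,R)$, so that $\cJ(f_R)=R\Pr(f_0\ge R)$. By \eqref{eq:ibp} with $\Lambda=I$,
\[
\cJ(f)=\E\big[(\nu+1-s)f-\Delta(I-E_f)\big].
\]
In the transition region, $f_0-R=cP^2(1-2\theta)\kappa+O(P^3)$. This changes sign at a point $\theta_R=\frac12+O(P)$, and $f_*=f_R$ outside the region. Inside it, up to $O(P^3)$,
\[
f_*-f_R=-cP^2\kappa\min(\theta,1-\theta)^2,\qquad
\Delta(I-E_*)-\Delta(I-E_{f_R})=\tfrac12P^2\kappa\big(\theta^2-\mathbf 1\{\theta>\theta_R\}\big).
\]
By \eqref{eq:sigma}, $|ds|=(P\kappa/b+O(P^2))\,d\theta$. Integration gives
\[
\cJ(f_*)-\cJ(f_R)=\frac{\rho(s_*)\E\kappa^2}{b}\Big(-\frac1{24}+\frac1{12}\Big)P^3+O(P^4).
\]

It remains to compare $\cJ(f_R)$ with $C_1(P)$. The function $y\Pr(f_0\ge Py)$ is at most $y\bar\rho(y)$, which has a unique nondegenerate maximum at $s_*$. Near $s_*$ it smoothly equals
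\[
y\bar\rho(y)-\tfrac12Py^3\rho(y)\,\E\kappa/s_*^2+O(P^2).
\]
Its maximizer is therefore $s_*-aP\,\E\kappa+O(P^2)$. By \eqref{eq:sigma} and \eqref{eq:balance}, $R/P$ has the same expansion. Hence $\cJ(f_R)=C_1(P)+O(P^5)$.
\end{proof}

Let $C_{\rm deg}(P)$ be defined like $C(P)$, with the sets $S(H)$ required to be totally ordered by inclusion. This is the setting of degraded message sets, as in successive refinement and variable-to-fixed coding \cite{VS}. It covers every scheme, Gaussian or not, whose layers are decoded in one fixed order. With a single input this restriction costs nothing.

\begin{corollary}
Suppose that $Ln_t\ge2$ and $n_r\ge n_t$. After decreasing $P_0$ if necessary, $C_{\rm deg}(P)<C(P)$ for all $0<P\le P_0$.
\end{corollary}
\begin{proof}
Suppose not. Choose codes with ordered sets whose rates tend to $C(P)$ and whose error terms in the proof of Theorem~\ref{th:converse} tend to zero. Every inequality in that proof is then asymptotically tight. Write $U_n(H)$ and $M_n(t)$ for the objects used there.

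By \eqref{eq:clip}, \eqref{eq:jensen} and Lemma~\ref{lem:opt}, there is a subsequence along which $M_n(1)\to E_*(H)$ for almost every $H$. We may also assume that the gap in \eqref{eq:dembo} tends to zero for almost every $H$. This gap is the integral of the trace of the positive semidefinite gap in \eqref{eq:cross}. Since $M_n(t)$ is monotone in $t$,
\[
M_n(t)\to E_*\big(I-(1-t)E_*\big)^{-1},\qquad 0<t<1 .
\]

Take such an $H$ in the transition region, with full column rank. Then $M_n(t)=H\Sigma_n(t,H)H^*$, where $\Sigma_n(t,H)$ is the averaged block diagonal MMSE matrix of the input, given $U_n(H)$ and the output of $\sqrt tH$. Since $E_*=HGH^*$, we get from \eqref{eq:G}
\[
\lim_{t\downarrow0}\lim_n\Sigma_n(t,H)=K(H):=G(I-\Gamma G)^{-1}=\theta PI-2aP^2\theta(1-\theta)\Gamma+O(P^3).
\]

Let $H'$ be another such channel. After exchanging the two if necessary, $S(H)\subseteq S(H')$ for infinitely many $n$. For those $n$, we have $\Sigma_n(t',H')\preceq\Sigma_n(t,H)$ whenever $t\Gamma\preceq t'\Gamma'$. Let $n\to\infty$, then $t\to0$, then $t'\to0$. This gives $K(H')\preceq K(H)$. By continuity, any two values of $K$ in the transition region are comparable.

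Since $m\ge2$, we can fix directions with $\xi^*\xi\ne\xi'^*\xi'$. On each of the two rays take the point with $\theta=\frac12$. Then
\[
K(H)-K(H')=-\tfrac12as_*P^2(\xi^*\xi-\xi'^*\xi')+O(P^3).
\]
The leading term is nonzero and traceless. The difference is therefore indefinite for small $P$, which is a contradiction.
\end{proof}

\end{document}
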